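# On the Implicit Bias of Implicit Layers: Two-Level Classifiers of Nearly Maximal Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi (2021) proved that gradient flow minimizes the training loss of deep equilibrium linear models, and left open which predictor the implicit layer selects. We answer this question for binary classification, at every width and for almost every separable dataset. From almost every initialization, the predictor converges in direction to a local solution of an explicit non-convex margin problem, and every local solution attracts an open set of initializations. With $n$ samples, all but at most $n-1$ columns of the implicit layer collapse onto two hidden units, and the indices of these two units determine the limit. When no single feature carries much of the margin, every such limit is nearly globally optimal. Its weights are then essentially two-valued, and after clipping they nearly maximize an $\ell_\infty$-type margin. For symmetric random features, the infinite-width limit is exactly the $L^\infty$ maximum-margin predictor, independently of the initialization and the discount factor. This implicit layer is therefore biased against sparsity, in contrast to the known biases of explicit depth.

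## 1 Introduction

A deep equilibrium model defines its hidden state as the fixed point of a single layer (Bai et al., 2019). Kawaguchi (2021) began the study of its training dynamics with the *deep equilibrium linear model*

$$
f(x)=Bz^*,\qquad z^*=\gamma\,\sigma(A)z^*+\phi(x). \tag{1}
$$

Here $\phi$ is a fixed feature map, $\gamma\in(0,1)$, and $\sigma$ applies a softmax to each column of $A$. He proved global convergence of the loss without any condition on the width. He also observed that (1) can generalize better than a linear model, although both represent the same functions, and he posed its implicit bias as an open problem.

Convergence of the loss does not reveal what the implicit layer learns, because the same worst-case rate holds when $A$ is frozen. The theory of margin maximization does not apply either. It requires homogeneity or near-homogeneity, and the softmax has neither (Cai et al., 2025). Even where that theory applies, it yields Karush–Kuhn–Tucker (KKT) points, which need not be locally optimal (Vardi et al., 2022).

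In this paper, we determine the implicit bias of (1) for binary classification. We make no assumption on the trajectory. In particular, we prove both that it converges and that it avoids saddles. The answer differs from what is known for explicit networks. Training a readout on random features maximizes an $L^2$ margin, and training both layers of a wide two-layer network maximizes an $L^1$ margin under convergence assumptions (Chizat & Bach, 2020). We show that training a wide implicit layer maximizes an $L^\infty$ margin.

Section 2 derives the relevant regularizer. Section 3 identifies the limits of training, proves that they are nearly globally optimal, and takes the width to infinity. Section 4 discusses related work, and Section 5 states the limitations. Complete proofs are in Appendix A.

## 2 Preliminaries

The data are $((x_i,y_i))_{i=1}^n$ with $y_i\in\{\pm1\}$ and $\phi(x_i)\in\mathbb R^m$, where $m\ge2$. Let $X\in\mathbb R^{n\times m}$ have rows $y_i\phi(x_i)^\top$, and define the margin
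$$\operatorname{mar}(w)=\min_i (Xw)_i .$$
We call $X$ *separable* if some $w$ has positive margin. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for the standard basis vectors, and $w=w_+-w_-$ for the decomposition into positive and negative parts.

### 2.1 Deep Equilibrium Linear Models

Let $A\in\mathbb R^{m\times m}$ and $b=B^\top\in\mathbb R^m$. Put $P=\sigma(A)$, with columns $p_k$, and $U=I_m-\gamma P$. Since $P$ is column-stochastic, $U^{-1}=\sum_{l\ge0}\gamma^lP^l$ is bounded uniformly in $P$. Thus $f(x)=\langle w,\phi(x)\rangle$ with $w=U^{-\top}b$, that is,

$$
w_k=b_k+\gamma\langle p_k,w\rangle . \tag{2}
$$

Let $\ell(q)=\log(1+e^{-q})$ or $\ell(q)=e^{-q}$, and let $L(A,b)=L_0(w)=\sum_i\ell((Xw)_i)$. We study the unregularized gradient flow

$$
\frac{dA}{ds}=-\frac{\partial L}{\partial A},\qquad \frac{db}{ds}=-\frac{\partial L}{\partial b}. \tag{3}
$$

### 2.2 Preliminary Observation on the Cost of a Predictor

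Let $\operatorname{clip}(w)$ be obtained by projecting each entry of $w$ onto the interval $[\gamma\min_k w_k,\ \gamma\max_k w_k]$. Define
$$R(w)=\|w-\operatorname{clip}(w)\| .$$

**Proposition 1.** *The infimum of $\|b\|$ over all $(A,b)$ that represent $w$ equals $R(w)$.*

*Proof.* In (2), each $\langle p_k,w\rangle$ can be chosen independently from a dense subset of $[\min w,\max w]$. ∎

Once the largest and smallest weights have been paid for, every weight in the clipping interval is free. This suggests the problem

$$
\text{minimize } R(w)\quad\text{subject to}\quad \operatorname{mar}(w)\ge1 . \tag{4}
$$

It is non-convex. Indeed, $R=\min_{i,j}R_{ij}$ for the convex functions $R_{ij}$ given by
$$R_{ij}(w)^2=\sum_k\big[(w_k-\gamma w_i)_+^2+(\gamma w_j-w_k)_+^2\big].$$
We denote the set of local minimizers of (4) by $\mathcal W$.

## 3 Main Results

Section 3.1 shows that $\mathcal W$ is exactly the set of outcomes of training from a random initialization. Section 3.2 describes its elements, and Section 3.3 treats infinite width.

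### 3.1 Convergence Analysis

We call $X$ *generic* if it lies outside a Lebesgue-null set that depends only on $(m,n,\gamma)$ and is specified in Lemma 1.

**Theorem 1.** *Let $X$ be separable and generic.*

1. *For every initialization, $w(s)/\log s$ converges as $s\to\infty$ to a vector $w^*$ of margin one, and $b(s)/\log s\to w^*-\operatorname{clip}(w^*)$.*
2. *For almost every initialization, $w^*\in\mathcal W$. Conversely, each element of $\mathcal W$ is the limit for a nonempty open set of initializations.*
3. *Each $w^*\in\mathcal W$ has a unique largest entry $w^*_i$ and a unique smallest entry $w^*_j$. It is the unique minimizer of $R_{ij}$ subject to $\operatorname{mar}(w)\ge1$. In particular, $|\mathcal W|\le m(m-1)$.*
4. *If the limit is $w^*\in\mathcal W$, then $p_k\to e_i$ whenever $w^*_k>\gamma w^*_i$, and $p_k\to e_j$ whenever $w^*_k<\gamma w^*_j$. These two cases cover all but at most $n-1$ indices $k$.*

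*Proof.* The main difficulties are that a saturated softmax could remain on the wrong unit, and that the flow could converge to a saddle at infinity where several units are tied. Both are excluded in Appendix A.1. ∎

We call $i$ and $j$ the *hubs*. For almost every initialization, the $m^2+m$ initial parameters affect the final classifier only through the choice of the hubs.

### 3.2 Global Optimality and Two-Level Weights

#### 3.2.1 The Box Margin

Define

$$
\|w\|_\square=\big(\|w_+\|_\infty^2+\|w_-\|_\infty^2\big)^{1/2},\qquad
\mu=\max_{\|w\|_\square\le1}\operatorname{mar}(w),\qquad
\kappa=\frac{\max_{i,k}|X_{ik}|}{\mu}.
$$

The norm $\|w\|_\square$ lies between $\|w\|_\infty$ and $\sqrt2\|w\|_\infty$. The number $\kappa$ compares the size of a single feature with the margin that all features achieve together.

#### 3.2.2 Main Optimality Theorem

**Theorem 2.** *Let $X$ be separable and generic, with $\kappa\le\gamma/8$. For every $w^*\in\mathcal W$, the following hold with $\hat w=\operatorname{clip}(w^*)$.*

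1. *Every $w$ with $\operatorname{mar}(w)\ge1$ satisfies $R(w)\ge(1-5\kappa/\gamma^2)\,R(w^*)$.*
2. *All but at most $n-1$ entries of $\hat w$ equal $\gamma\max w^*$ or $\gamma\min w^*$, and*
$$\|w^*-\hat w\|_1\le \frac{2(1-\gamma)}{\gamma}\,\|w^*\|_\square .$$
3. *The box margins satisfy*
$$\frac{\operatorname{mar}(\hat w)}{\|\hat w\|_\square}\ge\Big(1-\frac{4\kappa}{\gamma^2}\Big)\mu,\qquad \frac{\operatorname{mar}(w^*)}{\|w^*\|_\square}\ge(\gamma-4\kappa)\mu .$$

*Proof.* The stationarity equations at the hubs control the total excess over the two levels. See Appendix A.2. ∎

By Theorem 1, these statements apply to training from almost every initialization. Part 1 says that $\operatorname{mar}(w)/\|b\|$ converges to at least $1-5\kappa/\gamma^2$ times its supremum over all parameters. Part 2 says that the clipping error, summed over all $m$ coordinates, is comparable to one weight. Hence for $m\gg n$ and small $\kappa$, the learned classifier uses essentially one bit per feature.

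The order $\kappa$ in part 1 cannot be improved. Let $n=1$, let $X=r^\top$ have generic positive entries, and let $\gamma\ge1/2$. Put $c=\gamma\|r\|_1/(1-\gamma)$. For each $i$, the choice $P=e_i\mathbf 1^\top$, $b=r+ce_i$ satisfies $Ub=r$ and gives, after scaling, an element of $\mathcal W$ (Appendix A.1.7). Its squared normalized margin is $\|r\|^2+2cr_i+c^2$. If $\min r\le\frac12\max r$, the smallest of these values is at most $1-\gamma(1-\gamma)\kappa$ times the largest.

#### 3.2.3 Examples: Gaussian Features and Generalization

For Gaussian features, $\kappa$ is already small when the width is proportional to the sample size.

**Corollary 1.** *Let $m\ge4n$, let the $\phi(x_i)$ be independent standard Gaussian vectors, and let the labels be arbitrary. With probability tending to one as $m\to\infty$, $X$ is separable and generic, and $\kappa\le17\sqrt{n\log m}/m$.*

*Proof.* See Appendix A.3. ∎

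The bias can also decide whether learning succeeds. In the next example, many faint features carry the label, while a smaller group of large features is pure noise.

**Corollary 2.** *Fix $\gamma$. Let $d=n^2$ and $\varsigma\in\{\pm1\}^{d^4}$. Draw independent samples with $y\phi(x)=(d^{-3}(\varsigma+\xi),\ \xi')$, where $(\xi,\xi')\in\mathbb R^{d^4+d}$ is standard Gaussian. As $n\to\infty$, the largest test error over $\mathcal W$ tends to $0$ in probability. For every $p\in[1,2]$, the test error of the $\ell_p$ maximum-margin classifier tends to $1/2$ in probability.*

*Proof.* See Appendix A.4. ∎

The case $p=2$ is the limit of training a linear model (Soudry et al., 2018) or a deep fully connected linear network (Ji & Telgarsky, 2020).

### 3.3 Understanding the Bias Through the Infinite-Width Limit

Fix the data and $\gamma$, and let $\phi(x)_k=\varphi(x,\vartheta_k)$ for independent copies $\vartheta_k$ of a random parameter $\vartheta$. Assume that the vector $\chi=(y_i\varphi(x_i,\vartheta))_{i\le n}$ is integrable, has a density, and has the same law as $-\chi$. One example is $\varphi(x,\vartheta)=\tanh\langle\vartheta,x\rangle$ with standard Gaussian $\vartheta$ and linearly independent inputs.

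**Theorem 3.** *The problem*
$$
\text{minimize } \|a\|_{L^\infty}\quad\text{subject to}\quad y_i\,\mathbb E[a(\vartheta)\varphi(x_i,\vartheta)]\ge1\ \text{ for all } i
$$
*has a unique solution $a^*$, and $a^*$ takes only two values. Almost surely, $X$ is separable and generic for all large $m$. For every $x$ with $\mathbb E|\varphi(x,\vartheta)|<\infty$, almost surely,*
$$
\max_{w^*\in\mathcal W}\big|\langle w^*,\phi(x)\rangle-\mathbb E[a^*(\vartheta)\varphi(x,\vartheta)]\big|\to0\qquad(m\to\infty).
$$

*Proof.* Here $\kappa\to0$, so Theorem 2 forces the duality gap to vanish. See Appendix A.5. ∎

At infinite width, non-convex training therefore solves a single convex problem, which involves neither the initialization nor $\gamma$.

## 4 Related Work

**Deep equilibrium models.** Gao et al. (2022) and Ling et al. (2023) proved convergence of the loss for over-parameterized nonlinear models. Dandapanthula & Ramdas (2025) did so for linear and single-index models without a softmax. The closest work on implicit bias is that of Wu et al. (2024). They characterized the limit in regression for a *diagonal* linear equilibrium model with fixed injection and readout, and also found a preference for dense solutions. Their hidden units do not interact, and their convergence result needs conditions on the initialization and the design. For (1) with the square loss, Kawaguchi (2021, Appendix B) argued informally that the average of the features is learned first. Theorem 2 shows that classification essentially ends with a combination of two averages, over a partition of the features learned from the data.

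**Margin maximization.** Convergence to KKT points is known for homogeneous networks (Lyu & Li, 2020; Ji & Telgarsky, 2020) and near-homogeneous networks (Cai et al., 2025), once the loss is small. Diagonal and convolutional linear networks favor sparsity (Gunasekar et al., 2018b). An $\ell_\infty$ bias is known to result from changing the *optimizer* (Gunasekar et al., 2018a; Zhang et al., 2024), whereas here it comes from the architecture. It is classical that $\ell_\infty$ minimization saturates most coordinates (see Studer et al., 2014). The function class in Theorem 3 is that of Rahimi & Recht (2008).

**Softmax dynamics and proof techniques.** Varre et al. (2026) proved one-hot limits for a value–softmax model whose loss gradient has a fixed direction. In our setting that direction changes with the weights on the samples, and some columns never become one-hot. Lemma 3 uses the variables $e^{-A_{jk}}$, which appear in their analysis. It also uses conservation of the sum of logits, as do Agarwal et al. (2021) for policy gradient. Our function $\Psi$ below is a variant of the smoothed margin of Lyu & Li (2020). Deriving nondegeneracy from Sard's theorem follows Spingarn & Rockafellar (1979). Lemma 5 uses the classical invariant-cone method. Results on finite strict saddles (Lee et al., 2016) do not cover it, because our saddles are at infinity and the Hessian can be unbounded along the trajectory.

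## 5 Conclusion

For classification with deep equilibrium linear models, we have identified all limits that occur with positive probability. We have also bounded their global suboptimality, sharply in $\kappa$, and derived the $L^\infty$ margin as their common infinite-width limit. The mechanism is the collapse of the implicit layer onto two hubs, each of which passes its weight to many features.

Our results concern gradient flow, scalar outputs and generic data, and they give no rate of directional convergence. They rely on the softmax in (1), and we do not claim the same bias for other equilibrium architectures. The square loss, multiple classes and nonlinear activations inside the fixed-point equation remain open.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Bai, Kolter, Koltun (2019). Deep equilibrium models. *NeurIPS*.
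- Cai, Zhou, Wu, Mei, Lindsey, Bartlett (2025). Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*.
- Chizat, Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.
- Dandapanthula, Ramdas (2025). Gradient descent dynamics for deep equilibrium models. arXiv:2511.16976.
- Gao, Liu, Liu, Rajan, Gao (2022). A global convergence theory for deep ReLU implicit networks via over-parameterization. *ICLR*.
- Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Gunasekar, Lee, Soudry, Srebro (2018a). Characterizing implicit bias in terms of optimization geometry. *ICML*.
- Gunasekar, Lee, Soudry, Srebro (2018b). Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
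- Kawaguchi (2021). On the theory of implicit deep learning: Global convergence with implicit layers. *ICLR*.
- Lee, Simchowitz, Jordan, Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- Ling, Xie, Wang, Zhang, Lin (2023). Global convergence of over-parameterized deep equilibrium models. *AISTATS*.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Rahimi, Recht (2008). Weighted sums of random kitchen sinks. *NeurIPS*.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Spingarn, Rockafellar (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*
- Studer, Goldstein, Yin, Baraniuk (2014). Democratic representations. arXiv:1401.3420.
- Vardi, Shamir, Srebro (2022). On margin maximization in linear and ReLU networks. *NeurIPS*.
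- Varre, Rofin, Flammarion (2026). Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
- Wu, Zhang, Fang, Lin (2024). Separation and bias of deep equilibrium models on expressivity and learning dynamics. *NeurIPS*.
- Zhang, Zou, Cao (2024). The implicit bias of Adam on separable data. *NeurIPS*.

## A Proofs

**Additional notation.** Let $A_k$ be column $k$ of $A$. Let $J(p)=\operatorname{diag}(p)-pp^\top$ and $J_k=J(p_k)$. For a probability vector $p$, we have $J(p)h=0$ exactly when $h$ is constant on $\operatorname{supp}p$. Index sets used as subscripts select entries, rows or blocks, and $\mathbb R^N$ is the subspace of vectors supported on $N$. Positive constants $c,C$ may depend on $X$, on $\gamma$ and, unless stated otherwise, on the trajectory.

### A.1 Proof of Theorem 1

We first change time so that $w$ grows linearly (A.1.1), and show that there are finitely many candidate limits (A.1.2). We then prove convergence together with a finite-energy estimate (A.1.3). This estimate forces saturated columns onto extreme units (A.1.4) and gives pointwise control of the velocity (A.1.5). Finally, we exclude ties (A.1.6) and identify the remaining limits with $\mathcal W$ (A.1.7).

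#### A.1.1 Changing time

Put $\alpha=-\log L_0$, $\lambda_i=|\ell'((Xw)_i)|/L_0(w)$ and $\Sigma=-\nabla^2\alpha$. Then $\nabla\alpha=X^\top\lambda$. Both losses satisfy $|\ell^{(j)}|\le C\ell$ for $j\le3$, so the first three derivatives of $\alpha$ in $w$ are bounded. They also satisfy $(-1)^j\ell^{(j)}(q)=e^{-q}(1+O(e^{-q}))$ for $q\ge0$. Hence, uniformly on $\{\operatorname{mar}(w)\ge0\}$,

$$
\begin{aligned}
\alpha&=\operatorname{mar}(w)+O(1), & \lambda&=\operatorname{softmax}(-Xw)+O(e^{-\operatorname{mar}(w)}),\\
\langle\nabla\alpha,w\rangle&=\operatorname{mar}(w)+O(1), & \Sigma&=X^\top J(\lambda)X+O(e^{-\operatorname{mar}(w)}).
\end{aligned}\tag{5}
$$

Let $dt=L\,ds$, and let a dot denote $d/dt$. Then (3) becomes gradient ascent on $\alpha$ in the variables $(A,b)$. Define
$$v=U^{-1}\nabla\alpha,\qquad g_k=\gamma J_kw,\qquad S=\operatorname{diag}(S_k),\quad S_k=1+\|g_k\|^2,\qquad K=U^{-1}\Sigma U^{-\top}.$$
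Differentiating $U^\top w=b$ and $Uv=\nabla\alpha$ gives

$$
\dot b=v,\qquad \dot A_k=v_kg_k,\qquad U^\top\dot w=Sv,\qquad \dot v=-KSv+\gamma U^{-1}\dot Pv. \tag{6}
$$

The third identity is due to Kawaguchi (2021). Since $v$ is bounded and $\|\dot A\|\le C\|b\|$, solutions exist for all $t$. Also $s=\int_0^te^{\alpha}$ tends to infinity with $t$.

On $\{L\le L(0)\}$ the margins are bounded below, so $\sum_i\lambda_i\ge c$. Separability then gives $\|v\|\ge c$, and thus $\dot\alpha=\|v\|^2+\|\dot A\|^2\ge c^2$. For large $t$ we conclude that $\operatorname{mar}(w)\ge ct$, while $\|w\|+\|b\|\le Ct$.

We need one estimate for the softmax. For fixed $h$, the derivative of $J_kh$ as $A_k$ moves in the direction $a$ has entries $(a_i-\langle p_k,a\rangle)(J_kh)_i-P_{ik}\langle a,J_kh\rangle$. Therefore

$$
\|\partial_a(J_kh)\|\le3\|a\|\,\|J_kh\|. \tag{7}
$$

#### A.1.2 Stationary triples

Let $\bar P$ be column-stochastic, possibly with zero entries, and let $\bar\lambda$ be a probability vector. For $\omega\in\mathbb R^m$, put $\bar U=I_m-\gamma\bar P$ and $\beta=\bar U^\top\omega$. We call $(\omega,\bar P,\bar\lambda)$ *stationary* if

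$$
\operatorname{supp}\bar\lambda\subseteq\arg\min_i(X\omega)_i,\qquad \bar U\beta=X^\top\bar\lambda,\qquad \beta_kJ(\bar p_k)\omega=0\ \text{ for all }k .
$$

In that case $\operatorname{mar}(\omega)=\langle X^\top\bar\lambda,\omega\rangle=\|\beta\|^2$, and separability gives $\beta\ne0$. We attach the following objects to a stationary triple.

- The sets $\mathcal I=\operatorname{supp}\bar\lambda$, $N=\operatorname{supp}\beta$ and $F=\{1,\dots,m\}\setminus N$.
- The space $V$ of vectors that are constant on each level set of $\omega$.
- The space $V^+=\{h:J(\bar p_k)h=0\text{ for all }k\in N\}$, which contains $V$.
- The matrix $D$ with $(Dh)_k=h_k-\gamma h_{\pi(k)}$ for $k\in N$ and $(Dh)_F=0$, where $\pi(k)$ is a chosen element of $\operatorname{supp}\bar p_k$.

For $h\in V^+$ we have $(\bar U^\top h)_N=(Dh)_N$. Hence

$$
\beta=D\omega,\qquad \langle\bar\lambda,Xh\rangle=\langle D\omega,Dh\rangle\quad\text{for all }h\in V^+. \tag{8}
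$$

**Lemma 1.** *For almost every separable $X$, every stationary triple has the following properties.*

- **(G1)** *$\mathcal I=\arg\min_i(X\omega)_i$, the rows of $X_{\mathcal I}$ are linearly independent as functionals on $V$, and $V\cap\ker D\cap\ker X_{\mathcal I}=\{0\}$.*
- **(G2)** *$\omega_k\ne\gamma\omega_j$ for all $j,k$.*
- **(G3)** *$V^+=V$.*

*Moreover, only finitely many pairs $(\omega,\beta)$ occur, and each pair determines $\bar\lambda$.*

*Proof.* There are finitely many possible $(V,D,\mathcal I)$, so fix one. After dividing $\omega$ and $\bar\lambda$ by $\|\beta\|^2$, a triple gives a point of
$$
\mathcal M=\big\{(X,\omega,\lambda)\in\mathbb R^{n\times m}\times V\times(0,\infty)^{\mathcal I}:\ X_{\mathcal I}\omega=\mathbf 1,\ \ \Pi_V(X_{\mathcal I}^\top\lambda-D^\top D\omega)=0\big\},
$$
where $\Pi_V$ is the orthogonal projection onto $V$.

The derivative of these equations in $(X,\lambda)$ is onto. To see this, let $(a,h)\in\mathbb R^{\mathcal I}\times V$ annihilate its range. Varying $X$ gives $a\omega^\top+\lambda h^\top=0$, so $(a,h)=\tau(\lambda,-\omega)$ for a scalar $\tau$. Varying $\lambda$ gives $X_{\mathcal I}h=0$, so $\tau=0$. Thus $\mathcal M$ is a manifold of dimension $nm$, and its projection to $\omega\in V$ is a submersion.

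Apply Sard's theorem to the projection of $\mathcal M$ to $X$. For almost every $X$, the derivative of the equations in $(\omega,\lambda)$ is invertible at every solution. This gives the last two claims of (G1).

If any remaining property fails, one of the following finitely many functions vanishes at the point.

- The function $(X\omega)_i-1$, with $i\notin\mathcal I$. It can be changed by varying row $i$.
- The function $\omega_k-\gamma\omega_j$. It can be changed by moving $\omega$ in the direction $\mathbf 1\in V$.
- The function $\langle\mathbf 1_T,X_{\mathcal I}^\top\lambda-D^\top D\omega\rangle$, for an indicator vector $\mathbf 1_T\notin V$. It can be changed by adding a vector of $V^\perp$ to a row of $X_{\mathcal I}$. This case covers (G3) by (8), because $V^+$ is spanned by indicator vectors.

Each function has nonzero differential on $\mathcal M$. Its zero set therefore has dimension at most $nm-1$ and projects to a null set of matrices $X$.

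For two stationary triples with the same $(V,D,\mathcal I)$, equation (8) gives
$$\|\beta-\beta'\|^2=\langle\bar\lambda-\bar\lambda',X(\omega-\omega')\rangle=0,$$
because $X_{\mathcal I}(\omega-\omega')$ has equal entries. The two margins then agree, so $\omega=\omega'$ by (G1). This proves finiteness. Finally, $(\omega,\beta)$ determines $V$ and $\mathcal I$. It also determines $D|_V$, since $\omega_{\pi(k)}=(\omega_k-\beta_k)/\gamma$. By (8) and the independence of the rows, it determines $\bar\lambda$. ∎

From now on $X$ is generic, meaning that the conclusions of Lemma 1 hold. Equation (8) and (G1) give

$$
h\in V,\quad Dh=0,\quad X_{\mathcal I}h\in\mathbb R\mathbf 1\quad\Longrightarrow\quad h=0. \tag{9}
$$

#### A.1.3 Convergence with finite energy

**Lemma 2.** *Along every trajectory, $b/t$ and $w/t$ have limits $\beta$ and $\omega$. Every limit point of $(w/t,P)$ extends to a stationary triple, and*

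$$
\int_1^\infty\big(\|v-\beta\|^2+\|\dot A\|^2\big)\,dt<\infty. \tag{10}
$$

*Proof.* **Convergence of $b/t$.** The function $\Psi=\alpha/t-\|b\|^2/(2t^2)$ is bounded for $t\ge1$. Since $\langle b,v\rangle=\langle w,\nabla\alpha\rangle$, equations (5) and (6) give

$$
\dot\Psi=\frac{\|v-b/t\|^2+\|\dot A\|^2}{t}+O(t^{-2}). \tag{11}
$$

Thus $\Psi$ converges, and the first term on the right is integrable. Since $\frac d{dt}(b/t)=(v-b/t)/t$, Cauchy–Schwarz shows that $b/t$ oscillates by $o(1)$ on $[t,2t]$. Each such interval contains a time at which $\|v-b/t\|+\|\dot A\|=o(1)$. Along these times, all limit points of $(w/t,P,\lambda)$ are stationary.

By Lemma 1, the limit set of $b/t$ is therefore finite. It is also connected, so $b/t\to\beta$. Evaluating $\Psi$ along the same times, and using (11), we obtain

$$
\operatorname{mar}(w)/t\to\|\beta\|^2,\qquad \Psi(t)\le\tfrac12\|\beta\|^2+C/t. \tag{12}
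$$

**A lower bound on the radial velocity.** Fix a limit point $(\bar\omega,\bar P)$ of $(w/t,P)$. It satisfies $\bar U^\top\bar\omega=\beta$ and $\operatorname{mar}(\bar\omega)=\|\beta\|^2$. We claim that, whenever $(w/t,P)$ is close enough to it,
$$|\langle p_k-\bar p_k,\bar\omega\rangle|\le C\|J_kw\|/t\quad\text{for all }k.$$
If $J(\bar p_k)\bar\omega\ne0$, this follows from continuity. Otherwise $\bar\omega$ equals a constant $a$ on $\operatorname{supp}\bar p_k$. In a neighborhood we then have $|w_i-\langle p_k,w\rangle|/t\ge|\bar\omega_i-a|/2$ for all $i$. Multiplying by $P_{ik}$ and summing over $i$ proves the claim.

In this neighborhood, it follows that
$$
\|\beta\|^2\sum_i\lambda_i\le\langle v,U^\top\bar\omega\rangle=\langle v,\beta\rangle-\gamma\sum_kv_k\langle p_k-\bar p_k,\bar\omega\rangle\le\langle v,\beta\rangle+C\|\dot A\|/t .
$$
Finitely many such neighborhoods cover the compact limit set. So for all large $t$,

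$$
\langle v-\beta,\beta\rangle\ge-C\|\dot A\|/t-Ce^{-ct}. \tag{13}
$$

**Finite energy.** Let $E(t)$ be the integral in (10) up to time $t$, and put $\xi=b-t\beta$. Expanding the square gives $E=\alpha-2\langle\beta,b\rangle+t\|\beta\|^2+O(1)$. By (12),
$$E\le\frac{\|\xi\|^2}{2t}-\langle\beta,\xi\rangle+C.$$
Cauchy–Schwarz gives $\|\xi\|\le C+\sqrt{tE}$. Together with (13), it also gives $-\langle\beta,\xi\rangle\le C+C\sqrt E$. Hence $E\le E/2+C\sqrt E+C$, which proves (10).

**Convergence of $w/t$.** By (10), $A$ oscillates by $o(1)$ on $[t,t+1]$. The same is then true of $P$ and of $w/t=U^{-\top}b/t$. Each such interval contains a time with $\|v-\beta\|+\|\dot A\|=o(1)$. So every limit point of $(w/t,P)$ extends to a stationary triple. The limit set of $w/t$ is thus finite and connected, and hence a single point. ∎

#### A.1.4 Collapse onto the extreme units

**Lemma 3.** *The limits satisfy $\beta=\omega-\operatorname{clip}(\omega)$.*

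*Proof.* By (2), $\langle p_k,w\rangle/t$ converges to $a_k=(\omega_k-\beta_k)/\gamma\in[\min\omega,\max\omega]$. It suffices to show that $a_k=\max\omega$ if $\beta_k>0$, and that $a_k=\min\omega$ if $\beta_k<0$. Suppose instead that $\beta_k(\omega_i-a_k)>0$ for some $i$.

Let $Z=\sum_je^{A_{jk}}$. By (6),
$$\frac d{dt}e^{-A_{jk}}=-\gamma v_k\,\frac{w_j-\langle p_k,w\rangle}{Z}.$$
On $[l,l+1]$, estimate (10) gives $Z=(1+o(1))Z(l)$ and $\int|v_k-\beta_k|=o(1)$. Hence, for every $j$,
$$
e^{-A_{jk}(l+1)}-e^{-A_{jk}(l)}=-\frac{\gamma l}{Z(l)}\big(\beta_k(\omega_j-a_k)+o(1)\big).
$$
For $j=i$, positivity of the exponential forces $\sum_l l/Z(l)<\infty$. The same formula then shows that every $A_{jk}(l)$ is bounded below. The sum $\sum_jA_{jk}$ is conserved, because $\mathbf 1^\top J_k=0$. So every $A_{jk}(l)$ is also bounded above, and $Z(l)$ is bounded. This contradicts the summability. ∎

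Let $\bar\lambda$ be the multiplier determined by $(\omega,\beta)$. Let $\mathcal P$ be the compact set of all $\bar P$ for which $(\omega,\bar P,\bar\lambda)$ is stationary with this $\beta$. These objects depend only on $\omega$, and $\operatorname{dist}(P(t),\mathcal P)\to0$. Put $\bar\Sigma=X^\top J(\bar\lambda)X$ and $\bar K(P)=U^{-1}\bar\Sigma U^{-\top}$. We record three facts for $P\in\mathcal P$.

**(F1)** *$U$ preserves $\mathbb R^N$, and so $U^\top$ preserves $\mathbb R^F$.* If $\beta_k>0$, then $p_k$ is supported on $\arg\max\omega$, and $\beta$ is positive there. The case $\beta_k<0$ is symmetric.

**(F2)** *$\bar K_{FF}\succ0$, and so $|F|\le\operatorname{rank}\bar\Sigma\le n-1$.* By (F1), it suffices to show that $\bar\Sigma$ is positive definite on $\mathbb R^F$. Any $h\in\mathbb R^F$ lies in $V^+=V$ and has $Dh=0$. If $h^\top\bar\Sigma h=0$, then $X_{\mathcal I}h$ has equal entries, and (9) gives $h=0$.

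**(F3)** *$J_k\omega\ne0$ for $k\in F$.* This follows from $\omega_k=\gamma\langle p_k,\omega\rangle$ and (G2). Consequently $ct\le\|g_k\|\le Ct$ for $k\in F$, whenever $(w/t,P)$ is close to $\{\omega\}\times\mathcal P$.

If $F$ is empty, all terms indexed by $F$ below are absent.

#### A.1.5 Pointwise control of the velocity

**Lemma 4.** *We have $v\to\beta$, $\lambda\to\bar\lambda$, $\dot A\to0$, and $g_k\to0$ for $k\in N$. Moreover, $Sv$ is bounded.*

*Proof.* Along any sequence of times tending to infinity on which $v\to\beta$, all limit points of $(w/t,P,\lambda)$ are stationary. So $\lambda\to\bar\lambda$ along that sequence. By (5) and (F2), there is therefore $\epsilon_0>0$ such that $K_{FF}\succeq cI$ whenever $t$ is large and $\|v-\beta\|\le\epsilon_0$.

Consider the region where $\|v-\beta\|+\|g_N\|\le\epsilon_0$. Put $Y=\|S_Fv_F\|$ and $W=\sum_{k\in F}S_kv_k^2$. By (F3), $Y^2$ is comparable to $t^2W$, and $\|\dot A\|\le C(1+Y/t)$. Since $\|\dot A_k\|\|g_k\|\le|S_kv_k|$, equations (6) and (7) give

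$$
\|\dot v\|+\|\dot g\|\le C(1+Y). \tag{14}
$$

For $k\in F$ we have $|\dot S_k|\le Ct(1+Y)$ and $v_k^2\le C|v_k|\le CY/t^2$. For large $t$, the last equation of (6) now yields

$$
\dot W=2\langle S_Fv_F,\dot v_F\rangle+\sum_{k\in F}\dot S_kv_k^2\le-2cY^2+CY(1+Y/t)\le-cY^2+C. \tag{15}
$$

Fix a small $\tau>0$. By (10), for large $t$ there is $t_0\in[t-\tau,t]$ at which $v-\beta$ and $\dot A$ are $o(1)$. At $t_0$ we then have $g_N=o(1)$ and $W\le\|v_F\|^2+\|\dot A\|^2=o(1)$.

While the trajectory stays in the region during $[t_0,t]$, (15) gives $\int Y^2\le C\tau+o(1)$. By (14), $(v,g_N)$ moves by at most $C\tau+o(1)$, with $C$ independent of $\tau$. For small $\tau$ the trajectory therefore stays in the region until time $t$. Letting $t\to\infty$ and then $\tau\to0$ gives $v\to\beta$ and $g_N\to0$, and hence $\lambda\to\bar\lambda$.

Now (15) holds for all large $t$, in the form $\dot W\le-ct^2W+C$. Thus $W=O(t^{-2})$ and $Y=O(1)$. In particular, $\dot A_k=O(1/t)$ for $k\in F$. ∎

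#### A.1.6 Ties have probability zero

**Lemma 5.** *If $\omega$ has two equal entries, then the initializations with $w/t\to\omega$ form a null set.*

*Proof.* Fix an integer $C_0$. Choose $\epsilon>0$ sufficiently small in terms of $X,\gamma,\omega,C_0$, put $\eta=\epsilon^2$, and fix an integer $t_0\ge1/\eta$. Let $\mathcal S$ be the closed set of initializations such that, for all $t\ge t_0$, we have $\|Sv\|\le C_0$ and each of
$$\|w/t-\omega\|,\quad\operatorname{dist}(P,\mathcal P),\quad\|v-\beta\|,\quad\|\lambda-\bar\lambda\|,\quad\|g_N\|,\quad\|\dot A\|$$
is at most $\eta$. By Lemma 4, countably many such sets cover the set in question. It suffices to show that $\mathcal S$ is null. In this proof, constants depend only on $X,\gamma,\omega,C_0$.

**Step 1: a matrix with a spectral gap.** For $P$ near $\mathcal P$, define a linear map $\Gamma:\mathbb R^{m\times m}\to\mathbb R^m$ and symmetric matrices $\hat K$ and $H$ by
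$$
\Gamma a=\gamma U^{-1}\sum_k\beta_kJ_ka_k,\qquad
\hat K=\bar K_{NN}-\bar K_{NF}\bar K_{FF}^{-1}\bar K_{FN}\succeq0,\qquad
H=\begin{pmatrix}-\hat K&\Gamma_N\\ \Gamma_N^\top&0\end{pmatrix}.
$$
These are smooth functions of $P$. On $\mathcal P$, (F1) gives $\Gamma_F=0$, and (G3) gives $\ker\Gamma^\top=U^\top V$. So $\Gamma_N$ has constant rank $m-\dim V$ there. This rank is positive because $\omega$ has a tie.

On $\mathcal P$, the number of positive eigenvalues of $H$ equals this rank. Indeed, the quadratic form of $H$ is nonpositive on $\{(h,a):\Gamma_Na=0\}$. For small $\tau>0$, it is positive definite on $\{(\tau\Gamma_Na,a):a\perp\ker\Gamma_N\}$. By compactness there is $\rho>0$ such that, for all $P$ near $\mathcal P$, the matrix $H$ has an eigenvalue at least $2\rho$ and none in $(\rho/2,2\rho)$.

**Step 2: the difference of two trajectories.** Take two trajectories from $\mathcal S$. Mark the second with a prime, and let $\delta$ denote the second minus the first. Unprimed coefficients are evaluated along the first. Put
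$$\zeta=(\delta b_N,\delta A),\qquad u^2=\sum_{k\in F}S_k(\delta v_k)^2,\qquad \Delta=\|\delta w\|+\|\delta A\|.$$
By (F3), $u$ is comparable to $t\|\delta v_F\|$. Since $v_F$ and $v_F'$ are $O(t^{-2})$, we have $u\le C\eta$. We claim that whenever $t\ge t_0$ and $\|\zeta\|\le\epsilon$,

$$
\dot\zeta=H\zeta+O(\epsilon\|\zeta\|+u),\qquad \frac d{dt}u^2\le-ct^2u^2+C\|\zeta\|^2. \tag{16}
$$

Apply (7) and Grönwall's inequality on the segment from $A'_k$ to $A_k$. This gives
$$\|\delta J_k\,w'\|+|\langle\delta p_k,w'\rangle|\le C\|\delta A\|\,\|g_k'\|.$$
Writing $q=U^\top\delta w$, we obtain

$$
q_N=\delta b_N+O(\eta\Delta),\qquad \delta g_k=\gamma J_k\,\delta w+O(\|\delta A\|\,\|g'_k\|). \tag{17}
$$

On the whole segment from $w$ to $w'$ we have $\Sigma=\bar\Sigma+O(\eta)$. To see this, note that the following hold at both endpoints. For $i,j\in\mathcal I$, the difference $(Xw)_i-(Xw)_j$ is within $O(\eta)$ of $\log(\bar\lambda_j/\bar\lambda_i)$. The margins indexed by $\mathcal I$ are at least $ct$, and by (G1) all other margins exceed them by $ct$. These conditions are convex in $w$, so (5) gives the estimate on the segment.

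Since $U\delta v=\delta(\nabla\alpha)+\gamma\,\delta P\,v'$, it follows that

$$
\delta v=-\bar Kq+\Gamma\,\delta A+O(\epsilon\Delta). \tag{18}
$$

As $\Gamma_F=O(\eta)$, the rows of (18) indexed by $F$ give
$$q_F=-\bar K_{FF}^{-1}\bar K_{FN}\,q_N+O(\epsilon\Delta+u).$$
With (17) and small $\epsilon$, this implies $\Delta\le C(\|\zeta\|+u)$. The rows indexed by $N$ then give
$$\delta\dot b_N=-\hat K\,\delta b_N+\Gamma_N\,\delta A+O(\epsilon\|\zeta\|+u).$$

Next, $\delta\dot A_k=v_k\,\delta g_k+\delta v_k\,g_k'$. For $k\in N$, this equals $\gamma\beta_kJ_k\delta w+O(\eta\Delta)$. For $k\in F$, it is $O(\Delta/t+u)$, and $\beta_k=0$. Therefore
$$\delta\dot A=\Gamma^\top q+O(\eta\Delta+u)=\Gamma_N^\top\delta b_N+O(\eta\Delta+u).$$
This proves the first part of (16).

For the second part, (17) gives $\delta S_k\,v'_k=O(\Delta)$ for every $k$. For $k\in F$ this uses $\delta S_k=O(t^2\Delta)$ and $v_k'=O(t^{-2})$. We also have $\|\delta K\|+\|\delta v\|\le C\Delta$ and $\|\delta\dot A\|\le C(\Delta+u)$. Subtracting the two equations for $\dot v$ in (6) yields
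$$\delta\dot v_F=-K_{FF}S_F\,\delta v_F+O(\|\zeta\|+u).$$
Since $K_{FF}\succeq cI$ and $|\dot S_k|\le CS_k/t$ for $k\in F$,
$$\frac d{dt}u^2\le-2c\|S_F\delta v_F\|^2+C\|S_F\delta v_F\|(\|\zeta\|+u)+Cu^2/t.$$
Now use $\|S_F\delta v_F\|\ge ctu$, Young's inequality and $t\ge1/\eta$. This completes the proof of (16).

**Step 3: an excluded cone.** Let $Q=\langle\zeta,(H-\rho I)\zeta\rangle-\epsilon u^2$. We have $\dot H=O(\eta)$ and $\|(H-\rho I)\zeta\|\ge\rho\|\zeta\|/2$. While $\|\zeta\|\le\epsilon$, (16) gives
$$
\dot Q\ge2\rho\langle\zeta,(H-\rho I)\zeta\rangle+\Big(\frac{\rho^2}2-C\epsilon\Big)\|\zeta\|^2-Cu\|\zeta\|+c\epsilon t^2u^2\ge2\rho Q .
$$
The last step uses $\epsilon t^2\ge\epsilon^{-3}$.

Suppose that $\|\zeta(t_0)\|<\epsilon$ and $Q(t_0)>0$. While $\|\zeta\|\le\epsilon$, the quantity $Q$ is bounded above and grows exponentially. So there is a first time at which $\|\zeta\|=\epsilon$, and $Q>0$ at that time. Then (16) and the definition of $\mathcal S$ give
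$$\rho\epsilon\le\|H\zeta\|\le\|\dot\zeta\|+C(\epsilon^2+u)\le C\epsilon^2,$$
which is false for small $\epsilon$. Hence $\|\zeta(t_0)\|<\epsilon$ implies $Q(t_0)\le0$.

The flow up to time $t_0$ is a local diffeomorphism, and $\partial v_F/\partial b_F=-K_{FF}$ is invertible. Thus $(b_N,A,v_F)(t_0)$ are smooth local coordinates for the initialization near any point of $\mathcal S$. Center them at that point. Then $\{Q(t_0)>0\}$ is an open cone, and it is nonempty by Step 1. We have shown that $\mathcal S$ misses this cone near its vertex. So no point of $\mathcal S$ is a Lebesgue density point, and $\mathcal S$ is null. ∎

#### A.1.7 Identifying the limits

Since $ds/dt=e^\alpha$ and $\alpha/t\to\|\beta\|^2$, we have $(\log s)/t\to\|\beta\|^2$. Lemmas 2 and 3 now give part 1, with $w^*=\omega/\|\beta\|^2$.

Call a stationary triple *regular* if the entries of $\omega$ are distinct and $\beta=\omega-\operatorname{clip}(\omega)$. By Lemmas 1, 3 and 5, the limit comes from a regular triple for almost every initialization.

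**Regular triples give local minimizers.** Let $i$ and $j$ index the largest and smallest entries of $\omega$. By (G2), $R(h)=R_{ij}(h)=\|Dh\|$ for $h$ near the open ray through $\omega$. Let $w^*+h$ be feasible for (4), with $h$ small. Then $X_{\mathcal I}h\ge0$, and (8) gives
$$R(w^*+h)^2-R(w^*)^2=\frac{2\langle\bar\lambda,Xh\rangle}{\|\beta\|^2}+\|Dh\|^2 .$$
By (G1), this is positive unless $h=0$. So $w^*$ is a strict local minimizer of both $R$ and $R_{ij}$ on the feasible set. By convexity, it is the unique global minimizer of $R_{ij}$ there.

**Local minimizers give regular triples.** Let $w^*\in\mathcal W$, which has margin one by homogeneity. Choose $i\in\arg\max w^*$ and $j\in\arg\min w^*$, and put $b^*=w^*-\operatorname{clip}(w^*)$. Choose $\bar P$ with $\bar U^\top w^*=b^*$, taking $\bar p_k=e_i$ when $b^*_k>0$ and $\bar p_k=e_j$ when $b^*_k<0$.

We have $R_{ij}\ge R$ with equality at $w^*$. So $w^*$ locally minimizes the $C^1$ function $R_{ij}^2/2$ over the feasible polyhedron. The gradient of this function at $w^*$ is $\bar Ub^*$. Hence $\bar Ub^*=X^\top\lambda^*$ for some $\lambda^*\ge0$ supported on the active constraints. Pairing with $w^*$ gives $\sum_l\lambda^*_l=\|b^*\|^2>0$.

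Dividing $w^*$ and $\lambda^*$ by $\|b^*\|^2$ gives a stationary triple. It has $V^+=\mathbb R^m$, so by (G3) the entries of $w^*$ are distinct and the triple is regular. This proves part 3 and the first claim of part 2. Part 4 follows from Lemma 3 and (F2).

**Every regular triple attracts an open set.** Let $G(h)=\operatorname{mar}(h)-R(h)^2/2$. For small $h\ne0$, (8) and (9) give
$$G(\omega+h)-G(\omega)\le\min_{l\in\mathcal I}(Xh)_l-\langle\bar\lambda,Xh\rangle-\tfrac12\|Dh\|^2<0 .$$
Choose a small closed ball around $\omega$ on which the margin is positive and which contains no other stationary vector. For some $\tau>0$, we have $G\le G(\omega)-2\tau$ on its boundary.

The flow is autonomous, so we may start its clock at a large time $t_0$. This does not change the limit of $w/t$. Initialize in the nonempty open set where $(w/t_0,\sigma(A))$ is close to $(\omega,\bar P)$. By (5), we can ensure that $\Psi(t_0)>G(\omega)-\tau$. While $w/t$ is in the ball, Proposition 1, (5) and (11) give
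$$G(w/t)\ge\Psi(t)-C/t\ge\Psi(t_0)-C'/t_0>G(\omega)-2\tau,$$
with $C,C'$ independent of the trajectory and of $t_0$. Thus $w/t$ never leaves the ball, and Lemma 2 gives $w/t\to\omega$. This completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

The dual norm of $\|\cdot\|_\square$ is $\|r\|_*=(\|r_+\|_1^2+\|r_-\|_1^2)^{1/2}$. By the minimax theorem,

$$
\mu=\min\{\|X^\top\lambda\|_*:\lambda\text{ is a probability vector}\}. \tag{19}
$$

Take the regular triple of $w^*$, with hubs $i$ and $j$, and put $M_\pm=\|\omega_\pm\|_\infty$. The vector $r=X^\top\bar\lambda=\bar U\beta$ satisfies
$$r=\beta-\gamma\|\beta_+\|_1e_i+\gamma\|\beta_-\|_1e_j,\qquad\|r\|_\infty\le\kappa\mu.$$
If $M_+>0$, then $\beta_i=(1-\gamma)M_+$. If $M_+=0$, then $\beta_+=0$. The analogous statements hold for $M_-$. The entries of $r$ at the hubs therefore give

$$
\gamma\|\beta_\pm\|_1\le(1-\gamma)M_\pm+\kappa\mu. \tag{20}
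$$

Obtain $r'$ from $r$ by setting entry $i$ to zero if $M_+>0$, and entry $j$ to zero if $M_->0$. Then
$$\|r'_\pm\|_1=\|\beta_\pm\|_1-(1-\gamma)M_\pm\le\frac{(1-\gamma)^2M_\pm+\kappa\mu}{\gamma}.$$
By (19), $\mu\le\|r\|_*\le\|r'\|_*+2\kappa\mu$. This gives the first inequality below, and the entries of $\beta$ at the hubs give the second:

$$
(1-\gamma)^2\|\omega\|_\square\ge(\gamma-4\kappa)\mu,\qquad \operatorname{mar}(\omega)=R(\omega)^2\ge(1-\gamma)^2\|\omega\|_\square^2. \tag{21}
$$

**Part 1.** By (21), $1/R(w^*)=R(\omega)\ge(\gamma-4\kappa)\mu/(1-\gamma)$. For the matching upper bound, let $r^\circ=X^\top\lambda^\circ$ attain (19). For any column-stochastic $P$, write $U^{-1}r^\circ=r^\circ+h$ with $h=\sum_{l\ge1}\gamma^lP^lr^\circ$. Since $P$ does not increase $\|\cdot\|_*$, we have $\|h\|_*\le\gamma\mu/(1-\gamma)$. Using $\|\cdot\|\le\|\cdot\|_*$ and $\|\cdot\|_1\le\sqrt2\|\cdot\|_*$, we obtain
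$$
\|U^{-1}r^\circ\|^2\le\|h\|^2+\kappa\mu\big(\|r^\circ\|_1+2\|h\|_1\big)\le\frac{(\gamma^2+2\kappa)\mu^2}{(1-\gamma)^2}.
$$
If $w=U^{-\top}b$ has margin at least one, then $1\le\langle r^\circ,w\rangle\le\|U^{-1}r^\circ\|\,\|b\|$. Proposition 1 now gives
$$\frac{R(w)}{R(w^*)}\ge\frac{\gamma-4\kappa}{\sqrt{\gamma^2+2\kappa}}\ge1-\frac{5\kappa}{\gamma^2}.$$

**Part 2.** The count of entries is (F2). Since $\kappa\le\gamma/8$, (21) gives $4\kappa\mu\le(1-\gamma)^2\|\omega\|_\square$. Adding the two inequalities in (20) yields $\gamma\|\beta\|_1\le(\sqrt2+\frac12)(1-\gamma)\|\omega\|_\square$. The claim follows by scaling.

**Part 3.** The bound for $w^*$ follows from (21). For $\hat w$, we have $\|\hat w\|_\square=\gamma\|w^*\|_\square$ and

$$
|\operatorname{mar}(\hat w)-\operatorname{mar}(w^*)|\le\kappa\mu\|w^*-\hat w\|_1. \tag{22}
$$

With part 2, this gives
$$\frac{\operatorname{mar}(\hat w)}{\|\hat w\|_\square}\ge\Big(1-\frac{4\kappa}\gamma-\frac{2(1-\gamma)\kappa}{\gamma^2}\Big)\mu\ge\Big(1-\frac{4\kappa}{\gamma^2}\Big)\mu. \qquad ∎$$

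### A.3 Proof of Corollary 1

Almost surely, $X$ is generic for all $2^n$ labelings. The quantity $T=\min_{\|h\|=1}\|X^\top h\|_1$ does not depend on the labels. Gordon's (1985) comparison inequality, applied to $\min_{\|h\|=1}\max_{z\in\{\pm1\}^m}\langle z,X^\top h\rangle$, gives $\mathbb ET\ge m\sqrt{2/\pi}-\sqrt{mn}\ge0.29m$.

Since $T$ is $\sqrt m$-Lipschitz in $X$, Gaussian concentration gives $T\ge m/4$ with probability tending to one. Probability vectors have norm at least $n^{-1/2}$, so (19) gives $\mu\ge m/(4\sqrt{2n})$. In particular, $X$ is separable. A union bound gives $\max|X_{ik}|\le3\sqrt{\log m}$ with probability tending to one. ∎

### A.4 Proof of Corollary 2

The matrix $X$ has a density, so it is generic almost surely. The following statements hold with probability tending to one. Write $w=(w^{(1)},w^{(2)})$ according to the two blocks of features.

The vector $(\varsigma,0)$ has margin at least $d/2$, so $\mu\ge d/3$. Also $\max|X_{ik}|=O(\sqrt{\log d})$, so $\kappa\to0$. Rescale any element of $\mathcal W$ so that $\|w\|_\square=1$. Theorem 2 gives $\operatorname{mar}(w)\ge\gamma d/4$. Let $\bar\xi$ and $\bar\xi'$ be the sample means of the noise. Averaging the training margins gives
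$$d^{-3}\langle w^{(1)},\varsigma\rangle\ge\gamma d/4-d^{-3}\|\bar\xi\|_1-\|\bar\xi'\|_1=\gamma d/4-O(d/\sqrt n).$$
The margin of a test point is Gaussian, with this mean and with variance at most $d+1$. So the test error tends to zero uniformly over $\mathcal W$.

The second block of $X$ has singular values $(1+o(1))\sqrt d$. Its pseudoinverse gives a vector of margin one with $\ell_1$ norm at most $2\sqrt n$. The $\ell_p$ solution of margin one therefore satisfies $\|w\|\le\|w\|_p\le2\sqrt n$. Its first block contributes $O(\sqrt n/d)$ to each training margin and to the mean test margin. Hence $\|w^{(2)}\|\ge1/(2\sqrt d)$. The mean test margin divided by its standard deviation is thus $O(\sqrt{n/d})\to0$. ∎

### A.5 Proof of Theorem 3

Let $\lambda^\circ$ minimize $\mathbb E|\langle\lambda,\chi\rangle|$ over probability vectors, and let $\nu$ be the minimum. Since $\chi$ has a density, $\nu>0$ and the objective is differentiable. First-order optimality gives $\mathbb E[\operatorname{sign}(\langle\lambda^\circ,\chi\rangle)\chi_i]\ge\nu$ for all $i$. Thus
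$$a^*=\operatorname{sign}(\langle\lambda^\circ,\chi\rangle)/\nu$$
is feasible. Every feasible $a$ satisfies $1\le\mathbb E[a\langle\lambda^\circ,\chi\rangle]\le\nu\|a\|_{L^\infty}$, and equality throughout forces $a=a^*$ almost surely. So $a^*$ is the unique solution.

The remaining statements hold almost surely. The matrix $X$ is generic because it has a density. By the uniform law of large numbers and symmetry,
$$\|(X^\top\lambda)_\pm\|_1/m\to\tfrac12\mathbb E|\langle\lambda,\chi\rangle|$$
uniformly over probability vectors. By (19), $\mu/m\to\nu/\sqrt2$, so $X$ is eventually separable. Integrability gives $\max|X_{ik}|=o(m)$, so $\kappa\to0$.

All limits below are uniform over $w^*\in\mathcal W$. Theorem 2, (22) and the definition of $\mu$ give
$$\operatorname{mar}(\hat w)\to1,\qquad \mu\|\hat w\|_\square\to1,\qquad \|w^*-\hat w\|_1=O(1/m).$$
Put $M_\pm=m\|\hat w_\pm\|_\infty$ and $r=X^\top\lambda^\circ$. Then $M_+^2+M_-^2\to2/\nu^2$, and
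$$
1-o(1)\le\langle r,\hat w\rangle\le\frac{M_+\|r_+\|_1+M_-\|r_-\|_1}{m}=\frac\nu2(M_++M_-)+o(1)\le1+o(1).
$$
Near-equality in the last step forces $M_\pm\to1/\nu$. Near-equality in the second step then gives $\frac1m\sum_k|r_k|\,\varepsilon_k\to0$, where the numbers $\varepsilon_k=|m\hat w_k-a^*(\vartheta_k)|$ are uniformly bounded. For any $T>0$,
$$
\frac1m\sum_k\varepsilon_k|\phi(x)_k|\le\frac Tm\sum_k|r_k|\,\varepsilon_k+\frac Cm\sum_k|\phi(x)_k|\,\mathbf 1\{|\phi(x)_k|>T|r_k|\}.
$$
Let $m\to\infty$, and then let $T\to\infty$ through the integers. The right side tends to zero by the law of large numbers and dominated convergence, since $\langle\lambda^\circ,\chi\rangle\ne0$ almost surely. Hence $\langle\hat w,\phi(x)\rangle\to\mathbb E[a^*(\vartheta)\varphi(x,\vartheta)]$. Finally,
$$|\langle w^*-\hat w,\phi(x)\rangle|\le\frac Cm\max_{k\le m}|\phi(x)_k|\to0. \qquad ∎$$
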